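# THE PRICE OF REGULARITY IN THE GENERAL THEORY OF MINIMUM ABERRATION

Claude

*Autonomous unpublished manuscript*

Designs for estimating specified factorial effects are usually sought among regular fractions. This paper determines, up to logarithmic factors, how many runs this restriction can cost in the worst case, for two-level factors and effects of bounded order. For every large power of two $n$, there is a model of main effects and 2-factor interactions that has a saturated orthogonal design of $n$ runs, but requires $n^{4/3-o(1)}$ runs in any regular design. The exponent $4/3$ is best possible, and for effects of order at most $q$ the sharp exponent is $2q/(q+1)$. If a second specified set of effects of order at most $q$ must cause no bias, as in the general aberration criterion of Cheng and Tang, the sharp exponent is $q$. When the second set consists of all 2-factor interactions outside the model, a nonregular design of $n$ runs can have leading aberration term zero while the regular minimum at the same run size is $n^{2-o(1)}$. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest regular run size for a model with $p$ parameters of order at most $q$ cannot be approximated in polynomial time within a factor $p^{(q-1)/(q+1)-\varepsilon}$. A greedy construction attains the exponent $(q-1)/(q+1)$.

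**1. Introduction.** The problem studied in this paper is how much is lost when the search for a good fractional factorial design is confined to regular designs. An experimenter who knows which effects are likely to matter can list them in a requirement set [Greenfield (1976)]. Methods for finding a regular design that estimates these effects were given by Franklin and Bailey (1977) and Wu and Chen (1992). Cheng and Tang (2005) connected this problem with minimum aberration, by ranking the designs that estimate the requirement set according to the bias caused by the other effects. Ke and Tang (2003) tabulated designs under this criterion. The theory was developed for regular designs, but the principle behind it applies to any design that is orthogonal for the fitted model.

Nonregular designs are known to save runs on occasion; see Xu, Phoa and Wong (2009) for a survey. For example, the Nordstrom–Robinson code accommodates 15 factors and all their 2-factor interactions in 128 runs, where a regular design needs 256 [Hedayat, Sloane and Stufken (1999) and Xu (2005)]. Nonregular designs for specified interactions were studied by Tang (2006), Tang and Zhou (2009) and Lekivetz and Tang (2011). For the classical models, which contain all effects up to a fixed order, the saving is never more than a constant factor. One might therefore expect regular designs to be nearly as good as any others in the general theory too.

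We show that they are not. The loss can be a power of the run size, and we find the exact worst-case exponent, both for estimating a requirement set and for making the leading term of the general aberration criterion vanish. We know of no earlier unbounded gap between regular and nonregular orthogonal designs for requirement sets of main effects and 2-factor interactions. The same method shows, under a standard complexity assumption, how well an efficient algorithm can approximate the smallest regular design. These are asymptotic worst-case results. The models that exhibit the gaps are obtained by random choice, and we make no claim about run sizes in current use.

Section 2 gives upper bounds for regular designs and develops a method for constructing models that defeat all small regular designs at once. Section 3 applies the method to requirement sets, the general criterion, designs with important 2-factor interactions, blocked designs and the complexity of design search.

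We now fix notation. An effect of $m$ two-level factors is a nonempty set $w$ of factors, identified with a vector in $\mathbb F_2^m$. Its order is $|w|$, and the empty set stands for the grand mean. A design $D$ of $n$ runs is an $n\times m$ matrix of $\pm1$, and $D_w$ is the entrywise product of its columns in $w$. A requirement set $\Gamma_1$ is a set of effects containing all main effects, and $p=|\Gamma_1|+1$ is the number of parameters. We call $D$ *orthogonal for* $\Gamma_1$ if the columns $D_w$, $w\in\Gamma_1\cup\{\emptyset\}$, are mutually orthogonal. This forces $n\ge p>m$, and $D$ is *saturated* if $n=p$. Let $\Gamma_2$ be a set of effects disjoint from $\Gamma_1$. For a design orthogonal for $\Gamma_1$, the leading term of the criterion of Cheng and Tang (2005) is

$$N_2(D)=n^{-2}\sum_{w\in\Gamma_1}\sum_{w'\in\Gamma_2}\langle D_w,D_{w'}\rangle^2 .$$

It vanishes exactly when the effects in $\Gamma_2$ cannot bias the least-squares estimates of those in $\Gamma_1$.

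A regular design of $2^k$ runs is given by a linear map $f:\mathbb F_2^m\to\mathbb F_2^k$. Up to sign, the column of $w$ is $((-1)^{z\cdot f(w)})_{z\in\mathbb F_2^k}$, and we call $f(w)$ the *label* of $w$. We do not require $f$ to be onto, so replication is allowed. Two effects are aliased if their labels agree and are orthogonal otherwise. Thus a regular design allows estimation of $\Gamma_1$ if and only if it is orthogonal for $\Gamma_1$. Let $n_{\rm reg}(\Gamma_1)$ be the smallest run size of such a design, and let $n_{\rm reg}(\Gamma_1,\Gamma_2)$ be the smallest run size when $N_2=0$ is also required.

Logarithms are natural unless a base is shown. The positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, depend only on the bound $q$ on the order.

## 2. A method for comparing regular and nonregular designs.

2.1. *What regular designs can always achieve.* The following bounds use only BCH codes and greedy assignment. They are the benchmarks for Section 3.

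PROPOSITION 1. *Fix $q\ge2$, and let the effects in $\Gamma_1$ and $\Gamma_2$ have order at most $q$. Then:*

(i) $n_{\rm reg}(\Gamma_1,\Gamma_2)\le(2m)^q$;

(ii) *a regular design that is orthogonal for $\Gamma_1$ and has at most $2(2q)^qp^{2q/(q+1)}$ runs can be found in time polynomial in $p$.*

PROOF. Choose $r$ with $m<2^r\le2m$, and label the factors by $(\xi,\xi^3,\ldots,\xi^{2q-1})$ for distinct nonzero $\xi\in GF(2^r)$. By the BCH bound, no nonempty set of at most $2q$ of these labels sums to zero. This proves (i).

For (ii), put $\Delta=p^{(q-1)/(q+1)}$, and call a factor heavy if it occurs in more than $\Delta$ effects of $\Gamma_1$. There are at most $qp/\Delta=qp^{2/(q+1)}$ heavy factors. Let $2^k$ be the least power of two exceeding $(2q)^qp^{2q/(q+1)}$. We need $f(w+w')\ne0$ for distinct $w,w'\in\Gamma_1\cup\{\emptyset\}$. Labelling the heavy factors in $\mathbb F_2^k$ as in (i) takes care of the words $w+w'$ that contain only heavy factors.

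Label the other factors one at a time. Each occurs in at most $\Delta p<2^k$ words $w+w'$, and each such word whose other factors are already labelled excludes one label. Hence a label is always available. □

If $\Gamma_1$ contains all effects of order at most $q$, then $p\asymp m^q$. Part (i) then shows that regular designs are optimal within a constant factor, as stated in Section 1.

2.2. *A small nonregular array.* In a regular design with few runs, large sets of effects are mutually aliased. We show that an array with only $O(\log^2m)$ runs can contain an orthogonal pair within every moderately large set of low-order effects.

The underlying phenomenon is due to Frankl and Rödl (1987). Lemma 1 is a version for sign vectors of an argument that Klartag and Regev (2011) used on the sphere. Lemma 2 combines it with the method of Kleitman and Winston (1982) and with random sampling, as in the constructions of nearly orthogonal sets by Alon and Szegedy (1999) and Haviv, Mattheus, Milojević and Wigderson (2024). We give proofs of the forms we need.

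LEMMA 1. *Let $L\ge2$ be an integer and let $b\ge256L^2$ be a multiple of 4. If $A\subseteq\{\pm1\}^b$ has density $\sigma=|A|/2^b\ge e^{-L}$, then some member of $A$ is orthogonal to at least $|A|/(3\sqrt b)$ members of $A$.*

PROOF. Let $X$ be uniform on $\{\pm1\}^b$, and let $Z$ be independent of $X$ and uniform on the sign vectors with sum zero. Write $XZ$ for their entrywise product. For a function $g$ on $\{\pm1\}^b$, put $\hat g(J)=E[g(X)\prod_{i\in J}X_i]$. Fourier expansion gives

$$P(X\in A,\ XZ\in A)=\sum_{j=0}^b\lambda_jF_j,\tag{1}$$

where $F_j=\sum_{|J|=j}\hat1_A(J)^2$ and $\lambda_j=E(Z_1\cdots Z_j)$. Here $F_0=\sigma^2$ and $\sum_jF_j=\sigma$.

Since $\prod_i(1+Z_ix)=(1-x^2)^{b/2}$, we have $\lambda_j=0$ for odd $j$, and $\lambda_{2i}=(-1)^i\binom{b/2}{i}/\binom b{2i}$. In particular, $\lambda_0=\lambda_b=1$ and $|\lambda_j|=|\lambda_{b-j}|$. As $\binom b{2i}\ge\binom{b/2}{i}^2$,

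$$|\lambda_{2i}|\le\binom{b/2}{i}^{-1}\le(2i/b)^i.\tag{2}$$

The hypercontractive inequality [Bonami (1970)] states that, for $0\le\rho\le1$,

$$\sum_J\rho^{|J|}\hat g(J)^2\le\big(E|g(X)|^{1+\rho}\big)^{2/(1+\rho)}.$$

If $|g|=1_A$, the right-hand side is at most $\sigma^2e^{2\rho L}$. Apply this with $\rho=j/L$ to $1_A$ and to $1_A(x)x_1\cdots x_b$. We obtain $F_j,F_{b-j}\le\sigma^2(e^2L/j)^j$ for $1\le j\le L$. For even $j$ in this range, (2) gives

$$|\lambda_j|(F_j+F_{b-j})\le2\sigma^2\Big(\frac{e^4L^2}{jb}\Big)^{j/2}\le2\sigma^2\,9^{-j/2}.$$

These terms total at most $\sigma^2/4$.

For $L<j<b-L$, put $i_0=\lfloor L/2\rfloor+1\le L$. Then (2) gives

$$|\lambda_j|\le\binom{b/2}{i_0}^{-1}\le(2L/b)^{L/2}\le16^{-L}.$$

These terms total at most $16^{-L}\sigma\le(e/16)^L\sigma^2\le\sigma^2/4$ in absolute value.

The term $j=b$ is nonnegative, so (1) is at least $\sigma^2/2$. Some $x\in A$ is therefore orthogonal to at least $(\sigma/2)\binom b{b/2}$ members of $A$. The lemma follows from $\binom b{b/2}\ge2^b/\sqrt{2b}$. □

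LEMMA 2. *Let $q\ge1$, $m\ge9$ and $L\ge3q\log m$ be integers. Let $b$ be the power of two with $256L^2\le b<512L^2$, and put $a=(138L^2)^q$. There is a $b\times m$ design $B$ such that any $a+1$ effects of order at most $q$ include two whose columns in $B$ are orthogonal.*

PROOF. Put $t=\lceil3\sqrt b\,L\rceil\le69L^2$, and fix an ordering of $\{\pm1\}^b$. For a set $T$ of sign vectors, run the following procedure, starting from $A=\{\pm1\}^b$. While $A$ has density at least $e^{-L}$, take the first $x\in A$ with the property in Lemma 1. If $x\notin T$, delete $x$ from $A$. If $x\in T$, *select* $x$, and delete both $x$ and all vectors orthogonal to it. Let $A(T)$ be the final set. Each selection shrinks $A$ by a factor smaller than $e^{-1/(3\sqrt b)}$, so there are at most $t$ selections.

Suppose that $I$ contains no orthogonal pair, and let $T_0\subseteq I$ be the set selected when the procedure is run for $I$. Then $I\subseteq T_0\cup A(I)$. The procedure makes the same steps for every $T$ with $T_0\subseteq T\subseteq I$, so $I\subseteq T\cup A(T)$ for every such $T$.

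Now take $2t$ independent uniform sign vectors. If no two are orthogonal, then some $t$ of them form a set $T$ such that the other $t$ lie in $T\cup A(T)$. The density of $T\cup A(T)$ is at most $t2^{-b}+e^{-L}\le2e^{-L}$. Hence the probability that no two are orthogonal is at most $\binom{2t}t(2e^{-L})^t\le(8e^{-L})^t$.

Choose the entries of $B$ independently and uniformly. Effects that are linearly independent over $\mathbb F_2$ then have independent uniform columns. There are at most $m^q$ effects of order at most $q$, and $(8m^{2q}e^{-L})^t<1$. So we can fix $B$ such that any $2t$ linearly independent effects of order at most $q$ include an orthogonal pair.

A set of such effects without an orthogonal pair now has rank $s<2t$. Projection onto some $s$ coordinates is one-to-one on its span, and the projected effects have at most $q$ nonzero entries. The set therefore has at most $(s+1)^q\le(2t)^q\le a$ members. □

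2.3. *Product designs and random requirement sets.* Let $D^0$ and $B$ be designs for the same factors. Their *product* $D$ has one run for each pair consisting of a run of $D^0$ and a run of $B$. Its columns are the Kronecker products $D_u=D^0_u\otimes B_u$. For all effects $w$ and $w'$,

$$\langle D_w,D_{w'}\rangle=\langle D^0_w,D^0_{w'}\rangle\,\langle B_w,B_{w'}\rangle.\tag{3}$$

Thus $B$ separates some of the pairs of effects that are aliased in $D^0$. Our plan is to require so many of these pairs to be separated that no small regular design can separate them all.

We first specify $D^0$. Let $q\ge2$ and $1\le r\le\ell\le qr$. Take $q$ groups of factors, each indexed by $\mathbb F_2^r$, so that there are $m_0=q2^r$ factors. Let $\Omega$ be the set of interactions with exactly one factor from each group, identified with $\mathbb F_2^{qr}$. Define $\phi:\Omega\to\mathbb F_2^\ell$ by letting $\phi(u_1,\ldots,u_q)$ consist of $u_1+\cdots+u_q$ followed by the first $\ell-r$ coordinates of $(u_2,\ldots,u_q)$. This map is linear and onto. Give factor $u$ of group $j$ the label

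$$f_0(u)=\big(e_j,\ \phi(0,\ldots,0,u,0,\ldots,0)\big)\in\mathbb F_2^{q+\ell},\tag{4}$$

where $u$ occupies position $j$ and $e_j$ is the $j$th unit vector of $\mathbb F_2^q$.

In the resulting regular design $D^0$, the main effects have distinct nonzero labels, and none is aliased with a member of $\Omega$. Aliasing divides $\Omega$ into $M=2^\ell$ *cells* $\Omega_1,\ldots,\Omega_M$, each of size $d=2^{qr-\ell}$. The design has $2^qM$ runs.

Let $H$ be a simple graph with vertex set $\Omega$. From each cell $\Omega_i$ draw two uniform members $X_i$ and $Y_i$, all draws being independent. The random requirement set $\Gamma(H)$ consists of the main effects, all the $X_i$, and those $Y_i$ that are adjacent to $X_i$ in $H$.

PROPOSITION 2. *If $H$ has independence number at most $a$, then with probability at least $1/2$,*

$$n_{\rm reg}(\Gamma(H))>\min\Big\{\frac{Md}{4a},\ \frac{M^2}{64\,a\,m_0\log(Md)}\Big\}.\tag{5}$$

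The reason is that a regular design can fail in two ways. If it spreads the cells over many labels, it aliases effects drawn from different cells. If it concentrates them on few labels, it aliases two effects drawn from the same cell. The first case needs a birthday inequality for variables with different distributions.

LEMMA 3. *Let $Z_1,\ldots,Z_M$ be independent, with distributions $\mu_1,\ldots,\mu_M$ on a set of size $K\ge M$. Put $Q=\sum_i\sum_y\mu_i(y)^2$. Then*

$$P(Z_1,\ldots,Z_M\text{ are distinct})\le\exp\Big\{-\frac18\Big(\frac{3M^2}{4K}-Q\Big)\Big\}.$$

PROOF. Write $\nu_J=\sum_{i\in J}\mu_i$, $\nu=\sum_{i=1}^M\mu_i$ and $\psi(x)=\min(x,1)$. Split the indices into two sets $I$ and $J$. Given distinct values $Z_i$, $i\in I$, the probability that the remaining variables avoid them is at most $\exp\{-\sum_{i\in I}\nu_J(Z_i)\}$. Since $e^{-x}\le1-\psi(x)/2$ for $x\ge0$, the probability in the lemma is at most

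$$\prod_{i\in I}Ee^{-\nu_J(Z_i)}\le\exp\Big\{-\frac12\sum_{i\in I}\sum_y\mu_i(y)\psi(\nu_J(y))\Big\}.\tag{6}$$

Choose the split uniformly at random. Given $i\in I$, the variables $\nu_J(y)$ and $\nu_{I\setminus\{i\}}(y)$ have the same distribution and sum to $\nu(y)-\mu_i(y)$. As $\psi$ is subadditive, the conditional mean of $\psi(\nu_J(y))$ is at least

$$\tfrac12\psi\big(\nu(y)-\mu_i(y)\big)\ge\tfrac12\{\psi(\nu(y))-\mu_i(y)\}.$$

For some split, the double sum in (6) is therefore at least $\frac14\{\sum_y\nu(y)\psi(\nu(y))-Q\}$.

Finally, $x\psi(x)\ge\theta x-\theta^2/4$ for $x\ge0$ and $0\le\theta\le1$. Taking $\theta=M/K$ gives $\sum_y\nu(y)\psi(\nu(y))\ge3M^2/(4K)$. □

For the second case we use Turán's theorem in the following form. In a graph with independence number at most $a$,

$$\text{any }s\text{ vertices span at least }s^2/a-s\text{ ordered adjacent pairs.}\tag{7}$$

PROOF OF PROPOSITION 2. We always have $n_{\rm reg}(\Gamma(H))>M$, so assume that the minimum in (5) exceeds $M$. Let $K=2^j$ be the largest power of two not exceeding that minimum. Then $K\ge M$. By appending zeros to the labels, any regular design with at most $K$ runs can be described by a map $f$ into $\mathbb F_2^j$.

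Fix such an $f$. Let $\mu_i$ be the distribution of $f(X_i)$, and define $Q$ as in Lemma 3. If $Q\le M^2/(2K)$, that lemma shows that the $f(X_i)$ are distinct with probability at most $\exp\{-M^2/(32K)\}$.

Suppose instead that $Q>M^2/(2K)$. Let $\pi_i$ be the probability that $X_i$ and $Y_i$ are adjacent and $f(X_i)=f(Y_i)$. Applying (7) to each set $\Omega_i\cap f^{-1}(y)$ gives $\pi_i\ge a^{-1}\sum_y\mu_i(y)^2-1/d$. Since $K\le Md/(4a)$,

$$\sum_i\pi_i\ge\frac{M^2}{2aK}-\frac Md\ge\frac{M^2}{4aK}.$$

The draws from different cells are independent, so $f$ is one-to-one on $\Gamma(H)$ with probability at most $\exp\{-M^2/(4aK)\}$.

In either case, $f$ allows estimation of $\Gamma(H)$ with probability at most $\exp\{-M^2/(32aK)\}\le(Md)^{-2m_0}$. There are $K^{m_0}\le(Md)^{m_0}$ maps $f$, and summing over them completes the proof. □

EXAMPLE 1. Let $q=2$, let $r$ be even, and put $h=2^r$ and $\ell=3r/2$. There are $2h$ factors and $h^{3/2}$ cells, each containing $h^{1/2}$ interactions. The set $\Gamma(H)$ has at most $2h^{3/2}$ interactions. Yet with probability at least $1/2$, a regular design for it needs $ch^2/(a\log h)$ runs. When $a$ is small, this is nearly the size of a resolution V design.

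Counting labellings against a random graph is an idea of Bollobás and Pikhurko (2005). They considered integer labellings with distinct differences or sums along the edges, and showed that a graph with $h$ vertices and $h^{3/2+o(1)}$ edges can need labels of order $h^2$. What Proposition 2 adds is that the random choice may be confined to a prescribed structure. This is what allows the same requirement set to have a small design of another kind.

## 3. The price of regularity.

In Sections 3.1 and 3.2, $q\ge2$ is fixed, $n=2^k$ and $k$ is large. We apply Lemma 2 with $L=3qk$, which is allowed for any number of factors between 9 and $n$. We take $\ell=k-q-\log_2b$, so that the product of $D^0$ and $B$ has exactly $n$ runs. Then

$$b\asymp k^2,\qquad a\asymp k^{2q},\qquad M\asymp n/k^2.\tag{8}$$

3.1. *Designs with requirement sets.* Our main result is that a requirement set can have a saturated orthogonal design and still be almost as costly for regular designs as Proposition 1 permits.

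THEOREM 1. *Fix $q\ge2$, and let $n=2^k$ with $k$ sufficiently large.*

(i) *There is a requirement set $\Gamma_1$, consisting of main effects and $q$-factor interactions, that has a saturated orthogonal design of $n$ runs and satisfies*

$$n_{\rm reg}(\Gamma_1)\ge n^{2q/(q+1)}/k^{2q+5}.$$

(ii) *Every requirement set of effects of order at most $q$ that has an orthogonal design of $n$ runs satisfies $n_{\rm reg}(\Gamma_1)\le Cn^{2q/(q+1)}$.*

PROOF. Part (ii) follows from Proposition 1(ii), since $p\le n$.

For (i), take $r=\lfloor2\ell/(q+1)\rfloor$. For large $k$ we have $r\le\ell\le qr$ and $9\le m_0\le n$. Let $B$ be given by Lemma 2, and join two members of $\Omega$ in $H$ when their columns in $B$ are orthogonal. Then $H$ has independence number at most $a$. Fix an outcome $\Gamma$ of $\Gamma(H)$ that satisfies (5). Both $Md$ and $M^2/m_0$ are of order $M^{2q/(q+1)}$, and $\log(Md)=O(k)$. Hence, by (8),

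$$n_{\rm reg}(\Gamma)\ge\frac{c\,(n/k^2)^{2q/(q+1)}}{k^{2q+1}}\ge\frac{n^{2q/(q+1)}}{k^{2q+5}}$$

for large $k$.

The only members of $\Gamma\cup\{\emptyset\}$ that share a label under $f_0$ are the adjacent pairs $X_i,Y_i$, and these are orthogonal in $B$. By (3), the product of $D^0$ and $B$ is orthogonal for $\Gamma$.

It remains to make the design saturated. For each $y\in\mathbb F_2^{q+\ell}$, at most two members of $\Gamma\cup\{\emptyset\}$ have label $y$. Their columns in $B$ can be included in a Hadamard matrix $B^{(y)}$ of order $b$. Indeed, $b$ is a power of two, and permuting and negating rows turns the first two columns of a Sylvester matrix into any prescribed pair of orthogonal sign vectors.

Now form the vectors $((-1)^{z\cdot y})_z\otimes v$, where $y$ runs over all labels and $v$ over the columns of $B^{(y)}$. These are $n$ mutually orthogonal sign vectors, and they include the columns of $\Gamma\cup\{\emptyset\}$ in the product design. Assign each unused vector to a new factor, and add the new main effects to $\Gamma$ to obtain $\Gamma_1$. The enlarged design is orthogonal and saturated for $\Gamma_1$. Deleting factors from a regular design leaves a regular design, so $n_{\rm reg}(\Gamma_1)\ge n_{\rm reg}(\Gamma)$. □

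For $q=2$, the model is of the kind considered by Greenfield (1976) and Wu and Chen (1992). The model matrix of the nonregular design is a Hadamard matrix, while a regular design needs $n^{1/3-o(1)}$ times as many runs. For $q\ge3$, the model does not contain interactions of intermediate order.

3.2. *The general criterion of aberration.* We next require that a second group of effects cause no bias. In the worst case, regular designs can then do little better than resolution $2q+1$, while a nonregular design needs a number of runs nearly linear in the number of factors.

THEOREM 2. *Fix $q\ge2$, and let $n=2^k$ with $k$ sufficiently large.*

(i) *There are a requirement set $\Gamma_1$ of main effects and $q$-factor interactions, and a disjoint set $\Gamma_2$ of $q$-factor interactions, such that some design of $n$ runs is orthogonal for $\Gamma_1$ with $N_2=0$, while*

$$n_{\rm reg}(\Gamma_1,\Gamma_2)\ge c\,n^q/k^{5q}.$$

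(ii) *If the effects in $\Gamma_1$ and $\Gamma_2$ have order at most $q$, and some design of $n$ runs is orthogonal for $\Gamma_1$, then $n_{\rm reg}(\Gamma_1,\Gamma_2)\le(2n)^q$.*

PROOF. Part (ii) follows from Proposition 1(i), since $m<n$.

For (i), let $r$ be the largest integer with $q^2k2^r\le M/1024$. Then $2^r\asymp n/k^3$, and for large $k$ we have $r\le\ell\le qr$ and $9\le m_0\le n$. Let $D$ be the product of $D^0$ and the array $B$ of Lemma 2. Call two members of $\Omega$ *separated* if their columns in $D$ are orthogonal. Members of different cells are separated, and any $a+1$ members of $\Omega$ include a separated pair.

Declare each cell active with probability $1/2$, and draw $X_i$ uniformly from $\Omega_i$, all independently. Let $\Gamma_1$ consist of the main effects and the $X_i$ from the active cells. Let $\Gamma_2$ consist of the members of $\Omega$ that are separated from all these $X_i$. For every outcome, $\Gamma_1$ and $\Gamma_2$ are disjoint, $D$ is orthogonal for $\Gamma_1$, and $N_2(D)=0$.

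Let $K=2^j$ be the largest power of two not exceeding $Md/(2a)$, and fix a linear map $f$ into $\mathbb F_2^j$. Within each set $\Omega\cap f^{-1}(y)$, fix a maximal collection of disjoint separated pairs. At most $a$ members of each set remain unpaired, so at least $Md/2$ members of $\Omega$ have a partner.

Call such a member *exposed* if its cell is active and its partner lies either in the same cell or in an inactive cell. If $X_i$ is exposed, then $X_i\in\Gamma_1$, its partner belongs to $\Gamma_2$, and $f$ aliases the two.

Let $V$ be the number of exposed members. Each member with a partner is exposed with probability at least $1/4$, so $EV\ge Md/8$. Changing the status of one cell changes $V$ by at most $2d$. The bounded differences inequality [McDiarmid (1989)] gives

$$P(V\le Md/16)\le\exp\Big\{-\frac{2(Md/16)^2}{M(2d)^2}\Big\}=e^{-M/512}.$$

Given the statuses of the cells, the probability that no $X_i$ is exposed is at most $e^{-V/d}$. Thus $f$ avoids all aliasing between $\Gamma_1$ and $\Gamma_2$ with probability at most $e^{-M/512}+e^{-M/16}\le2e^{-M/512}$.

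The number of maps $f$ is $K^{m_0}\le2^{q^2r2^r}\le e^{M/1024}$. For large $k$, some outcome therefore defeats every $f$. For that outcome,

$$n_{\rm reg}(\Gamma_1,\Gamma_2)>\frac{Md}{2a}=\frac{2^{qr}}{2a}\asymp\frac{n^q}{k^{5q}}.\qquad\square$$

For $q=2$, the interactions fall into an important group, a nonnegligible group and a negligible group, as in Lekivetz and Tang (2011). Insisting on regularity can then nearly square the run size.

3.3. *Designs with important 2-factor interactions.* In Theorem 2 we were free to choose $\Gamma_2$. We now consider the criterion in Section 2.3 of Cheng and Tang (2005). Here $\Gamma_1$ consists of the main effects and $S\ge1$ important 2-factor interactions, and $\Gamma_2$ consists of *all* the other 2-factor interactions. By Bessel's inequality, any design of $n$ runs that is orthogonal for $\Gamma_1$ has $N_2\le|\Gamma_2|<n^2/2$. The best regular design and the best nonregular design can lie at nearly opposite ends of this range.

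THEOREM 3. *Let $n=2^k$ with $k$ sufficiently large. There is a model $\Gamma_1$ of main effects and important 2-factor interactions such that, with $\Gamma_2$ the set of all other 2-factor interactions:*

(i) *some design of $n$ runs is orthogonal for $\Gamma_1$ and has $N_2=0$;*

(ii) *every regular design of $K\le cn^{3/2}/k^5$ runs that allows estimation of $\Gamma_1$ has $N_2\ge cn^3/(k^8K)$.*

*In particular, the minimum aberration regular design of $n$ runs has $N_2\ge cn^2/k^8$.*

PROOF. Take $h$ *core* factors and $s$ further factors, and let the important interactions be the edges of a graph $G$ on the core. Suppose that $h\le2^r$, $s\le2^\ell$ and $2r\le\ell$. Define a regular design $D^0$ of $2^{\ell+2}$ runs by giving a core factor $u$ and a noncore factor $v$ the respective labels

$$(1,0,\xi_u,\xi_u^3,0,\ldots,0)\qquad\text{and}\qquad(0,1,\eta_v),\tag{9}$$

where the $\xi_u\in GF(2^r)$ are distinct and the $\eta_v\in\mathbb F_2^\ell$ are distinct.

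Every defining word contains an even number of factors of each kind. There is no defining word of length two, and by the BCH bound none consists of four core factors. So if a member of $\Gamma_1\cup\{\emptyset\}$ is aliased with another effect of order at most two, the first is an edge of $G$ and the second is an interaction of two noncore factors. In particular, $D^0$ is orthogonal for $\Gamma_1$.

Now use Lemma 2 with $q=1$ and $L=3k$, so that $a\asymp b\asymp k^2$. Take $\ell=k-2-\log_2b$, $r=\lfloor\ell/2\rfloor$, $h=2^r$ and $s=2^\ell$. Let $B$ be the resulting array for the core factors, and let $uv$ be an edge of $G$ when $\langle B_u,B_v\rangle=0$. Then $G$ has independence number at most $a$. Extend $B$ by a column of ones for each noncore factor. In the extended array, every edge of $G$ is orthogonal to every interaction of two noncore factors. By (3), the product of $D^0$ and $B$ proves (i).

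For (ii), let $f$ describe a regular design of $K$ runs that allows estimation of $\Gamma_1$. For each label $y$, let $U_y$ be the set of core factors $u$ such that $y=f(u)+f(u')$ for some noncore factor $u'$. The factors have distinct labels, so $u'$ is unique and $\sum_y|U_y|=hs$.

An ordered adjacent pair $u,v\in U_y$ gives noncore factors $u'\ne v'$ with $f(u)+f(v)=f(u')+f(v')$. The aliased pair of interactions $uv$ and $u'v'$ contributes one to $N_2$, and it arises in this way at most four times. By (7) and the Cauchy–Schwarz inequality,

$$4N_2\ge\sum_y\big(|U_y|^2/a-|U_y|\big)\ge\frac{(hs)^2}{aK}-hs.$$

Thus $N_2\ge(hs)^2/(8aK)$ whenever $K\le hs/(2a)$. Since $hs\asymp n^{3/2}/k^3$, part (ii) follows. □

In Theorem 3, a regular design needs $n^{3/2-o(1)}$ runs to reach $N_2=0$. This exponent is best possible among models whose important interactions involve at most $n^{3/4}$ factors, by the following result.

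PROPOSITION 3. *If the $S$ important interactions involve $h$ of the $m$ factors, and $\Gamma_2$ consists of all other 2-factor interactions, then $n_{\rm reg}(\Gamma_1,\Gamma_2)=O(h^2+m\sqrt S)$.*

PROOF. The chromatic number $\chi$ of the graph of important interactions satisfies $\binom\chi2\le S$, so $\chi\le2\sqrt S$. By splitting color classes, we obtain a proper coloring with at most $2\chi$ classes, each of size at most $\lceil h/\chi\rceil$.

In (9), let the first $\lceil\log_2(2\chi)\rceil$ binary coordinates of $\xi_u$ encode the color of $u$, and let the rest identify $u$ within its class. Then $2^r=O(h)$. Choose distinct $\eta_v$ that vanish in the color coordinates, which is possible with $2^\ell=O(h^2+\chi m)$. The label of an important interaction is nonzero in these coordinates, while that of an interaction of two noncore factors is zero there. Hence $N_2=0$. □

Without a restriction on $h$, Theorem 3 and Proposition 1 place the worst-case run-size exponent for this particular criterion between $3/2$ and $2$. We have not determined it.

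3.4. *Blocked designs.* Godolphin (2019) showed that the smallest blocks in which a regular design can estimate the main effects and selected 2-factor interactions are governed by the chromatic number of the interaction graph. Lemma 2 shows that nonregular blocks can be far smaller.

PROPOSITION 4. *For every $m\ge9$, there is a requirement set $\Gamma_1$ of main effects and 2-factor interactions of $m$ factors such that:*

(i) *some design with $O(m^2\log^2m)$ runs, in blocks of size $O(\log^2m)$, is orthogonal for $\Gamma_1$ and has every effect in $\Gamma_1$ orthogonal to blocks;*

(ii) *every regular blocked design in which no effect in $\Gamma_1$ is confounded with blocks has block size at least $cm/\log^2m$.*

PROOF. Take $B$ from Lemma 2 with $q=1$ and $L=\lceil3\log m\rceil$, and include $uv$ in $\Gamma_1$ when $\langle B_u,B_v\rangle=0$. Let $B'$ be $B$ stacked on $-B$. Every effect in $\Gamma_1$ has column sum zero in $B'$. Form the product of $B'$ with a design of resolution at least V and at most $4m^2$ runs, and let each run of the latter design define a block. This proves (i).

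A block of size $2^j$ in a regular blocked design is itself a regular design, with labels in $\mathbb F_2^j$. If $uv\in\Gamma_1$, then $u$ and $v$ must have different labels there. At most $a$ factors can therefore share a label, and $2^j\ge m/a$. □

3.5. *Searching for the smallest regular design.* Forsythe (2000) showed that the problem of finding a regular design for a requirement set is NP-complete. This leaves open whether a design of nearly minimum size can be found efficiently. Since $n_{\rm reg}(\Gamma_1)\ge p$, the construction in Proposition 1(ii) is within a factor $O(p^{(q-1)/(q+1)})$ of the minimum. Proposition 2 shows that this exponent is the best one can expect.

We use the following result of Feige and Kilian (1998), whose reduction was made deterministic by Zuckerman (2007). For every fixed $0<\delta<1/2$, it is NP-hard to distinguish graphs on $h$ vertices with chromatic number at most $h^\delta$ from those with independence number at most $h^\delta$. Recall that $\mathrm{NP}\subseteq\mathrm{BPP}$ would mean that every problem in NP has a randomized polynomial-time algorithm.

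THEOREM 4. *Fix $q\ge2$ and $0<\varepsilon<(q-1)/(q+1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, for every requirement set $\Gamma_1$ of effects of order at most $q$, a number between $n_{\rm reg}(\Gamma_1)$ and $p^{(q-1)/(q+1)-\varepsilon}\,n_{\rm reg}(\Gamma_1)$.*

PROOF. Put $\delta=\varepsilon/4$, and let $G$ be a graph of one of the two kinds above. By giving some vertices a nonadjacent twin, we may assume that $G$ has $h=2^r$ vertices. This preserves the chromatic number and at most doubles the independence number.

In Section 2.3, take $\ell=\lceil(q+1)r/2\rceil$ and identify each group of factors with the vertex set of $G$. Join two members of $\Omega$ in $H$ if, in at least one group, their factors are adjacent in $G$. The set $\Gamma(H)$ can be sampled in polynomial time, and it has $p\asymp M\asymp h^{(q+1)/2}$ parameters.

Suppose that $G$ has a proper coloring with $\chi\le h^\delta$ colors. Extend the labels (4) by $q$ further strings of $\lceil\log_2\chi\rceil$ coordinates. A factor of group $j$ receives its color in the $j$th string and zeros in the others. Adjacent members of $\Omega$ now have different labels. Hence, for every outcome,

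$$n_{\rm reg}(\Gamma(H))\le2^qM(2\chi)^q\le Ch^{(q+1)/2+q\delta}.$$

An algorithm as in the theorem then returns at most

$$Ch^{q+q\delta-\varepsilon(q+1)/2}=Ch^{q-q\delta-\varepsilon/2}.$$

Suppose instead that $G$ has independence number at most $2h^\delta$. An independent set of $H$ projects onto an independent set of $G$ in each group, so $H$ has independence number at most $(2h^\delta)^q$. By Proposition 2, with probability at least $1/2$ the algorithm returns at least

$$n_{\rm reg}(\Gamma(H))\ge c\,h^{q-q\delta}/\log h.$$

For large $h$ the second bound exceeds the first. Repeating the experiment therefore distinguishes the two kinds of graphs in randomized polynomial time, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

For main effects and 2-factor interactions, the worst-case factor $p^{1/3+o(1)}$ thus appears twice. It separates the smallest regular design from the smallest orthogonal design. Under the assumption of Theorem 4, it also separates what an efficient search can guarantee from the smallest regular design.
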